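\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=.8in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{\mathrm{E}}
\def\tr{\mathrm{tr}}
\def\eff{\mathrm{eff}}
\def\ARE{\mathrm{ARE}}
\def\cE{\mathcal{E}}
\def\cZ{\mathcal{Z}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cT{\mathcal{T}}
\def\bc{\mathbf{c}}
\def\be{\mathbf{e}}
\def\bs{\mathbf{s}}

\title{The efficiency of pairwise likelihood truncation\\ under random sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated pairwise likelihood estimates a sparse Gaussian covariance matrix from the bivariate likelihoods of its correlated pairs. We ask how much information is lost with the uncorrelated pairs, and answer the question when each pair is uncorrelated independently with probability $\tau$. If the correlation matrix is delocalized with limiting spectral distribution $\mu$, then almost all nonzero entries have the same limiting efficiency $e$ relative to constrained maximum likelihood. It solves $\iint ab/\{\tau ab+(1-\tau)e\}\,d\mu(a)\,d\mu(b)=1$, unless $\mu(\{0\})\ge 1-\sqrt\tau$, in which case it is zero. For well-conditioned matrices of this kind with nondegenerate $\mu$, a set of pairwise scores is efficient only if it includes all but a vanishing fraction of the uncorrelated pairs, however it is selected and weighted. The main difficulty is that a matrix depends on its own zero pattern. We prove that this dependence has no asymptotic effect: simultaneously for all well-conditioned correlation matrices, the pattern can be replaced by an independent copy whenever its average degree diverges. The proof rests on an entropy bound for bounded polynomials of a matrix.
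\end{abstract}

\section{Introduction}

Covariance matrices with many zero entries are used to describe marginal independence among genes, financial assets and climate variables. They are often estimated in two steps: the zeros are located, and the remaining entries are copied from the sample covariance matrix. Much of the theory concerns the first step. This paper concerns the statistical cost of the second.

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X\sim N_p(0,\Theta)$, where $\Theta=(\theta_{jk})$ is positive definite, and let $S=n^{-1}\sum_i X^{(i)}X^{(i)\top}$. The $m=p(p+1)/2$ indices $jk$ with $j\le k$ are divided into a set $\cZ$ of \emph{null pairs}, on which the model requires $\theta_{jk}=0$, and its complement $\cE$. The off-diagonal part of $\cE$ is the edge set $\cE_0$ of the covariance graph, and $m_0=|\cE_0|$.

Pairwise likelihood replaces a joint density by a weighted product of bivariate margins \citep{cox2004,varin2011}. \citet{casa2024} introduced a truncated pairwise likelihood (TPL), in which an $L_1$-penalty on the weights removes the terms of the null pairs. When the selection is correct, the TPL estimator equals $S_{jk}$ on $\cE$ and zero on $\cZ$. They call this matrix the oracle maximum likelihood (ML) estimator and regard it as fully efficient, since pairwise and full likelihoods have the same maximizer in closed exponential families \citep{mardia2009}. With zeros imposed, however, the Gaussian family is in general curved, and its ML estimator is a different matrix \citep{chaudhuri2007,drton2008}. The reason is visible with three variables. If $\theta_{13}=0$, then
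\[
n\,\mathrm{cov}(S_{12},S_{13})=\theta_{11}\theta_{23},
\]
so the observed error in $S_{13}$ predicts part of the error in $S_{12}$.

This raises a quantitative question: \emph{how much are the discarded pairs worth, and could a few of them recover the loss?} \citet{casa2024} simulate two designs, both indexed by the proportion $\tau$ of zeros. In the block diagonal design the graph is a disjoint union of cliques, and nothing is lost. In the sparse at random design the graph is an Erd\H{o}s--R\'enyi graph. We answer the question for this graph.

Earlier comparisons are of a different kind. \citet{chaudhuri2007} compare estimators by simulation, and \citet{drton2008} identify parameters whose ML estimates are empirical. \citet{xu2016} study the efficiency of composite likelihoods in small parametric examples. \citet{huang2021} find, in a parametric covariance model, that a few well-chosen pairs retain most of the information. We know of no formula for the efficiency of truncation under a large irregular pattern.

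Mathematically, the problem is to understand how the coordinate projection onto $\cZ$ is positioned relative to $\Theta\otimes\Theta$. The closest results come from free probability. \citet{farrell2015} treat fixed projections and Kronecker powers of a Haar unitary matrix. \citet{kunisky2023} proves that a random coordinate projection in dimension $N$ is asymptotically free from an independent projection with nearly constant diagonal and off-diagonal entries of order $N^{-1/2+o(1)}$; see also \citet{anderson2014}. Neither applies here. The off-diagonal entries of $\Theta\otimes\Theta$ include those of $\Theta$, which are typically of order $N^{-1/4}$ or more. More seriously, $\Theta$ vanishes on $\cZ$, so it is not independent of the projection.

Our first contribution is a law of large numbers that is uniform in $\Theta$, and therefore allows the matrix to be chosen after the graph has been seen (Theorem~\ref{thm:uniform}). The second is an explicit formula for the efficiency in terms of $\tau$ and the spectrum, with an exact threshold at which it vanishes (Theorem~\ref{thm:formula}). The third is that, in this setting, no sparse selection of scores repairs the loss (Theorem~\ref{thm:selection}).

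Section~\ref{sec:method} defines the efficiency and an estimator that uses the null pairs. Section~\ref{sec:prop} states the results. Section~\ref{sec:examples} evaluates the formula and examines the assumptions, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{The information in the null pairs}\label{sec:method}

\subsection{An efficiency measure for truncation}

Put $\kappa_{jk}=1$ for $j<k$ and $\kappa_{jj}=2^{-1/2}$. For a symmetric $p\times p$ matrix $A$, define the $m\times m$ matrix
\begin{equation}\label{eq:gamma}
\Gamma(A)_{jk,j'k'}=\kappa_{jk}\kappa_{j'k'}(a_{jj'}a_{kk'}+a_{jk'}a_{kj'}).
\end{equation}
It represents the map $H\mapsto AHA$ on symmetric matrices in an orthonormal basis. Hence $\Gamma(A)^r=\Gamma(A^r)$, its eigenvalues are the products $\lambda_j(A)\lambda_k(A)$ for $j\le k$, and $0\preceq A\preceq B$ implies $\Gamma(A)\preceq\Gamma(B)$. We write $\Gamma=\Gamma(\Theta)$ and use $x,y,z$ for indices $jk$. The vector $\bs=(\kappa_{jk}S_{jk})$ has covariance matrix $\Gamma/n$.

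For a set $\cA$ of indices, let
\begin{equation}\label{eq:v}
v_x(\cA)=\min\{\bc^\top\Gamma\bc:\ c_x=1,\ c_y=0\text{ for }y\notin\cA\cup\{x\}\}.
\end{equation}
This quantity has a direct meaning when $x\in\cE_0$ and $\cA\subseteq\cZ$. The marginal and bivariate scores indexed by $\cE\cup\cA$, each differentiated with respect to all entries of its margin as in \citet{casa2024}, span the variables $X_jX_k-\theta_{jk}$, $jk\in\cE\cup\cA$. Combine them linearly, allowing matrix weights, into estimating equations with a nonsingular sensitivity matrix. The first-order error in coordinate $x$ is then $\bc^\top(\bs-\E\bs)$ with $\bc$ as in \eqref{eq:v}, and every such $\bc$ can occur. Thus $v_x(\cA)$ is the best asymptotic variance available when the null pairs in $\cA$ are retained.

TPL with correct selection has variance $v_x(\emptyset)/n=\Gamma_{xx}/n$. At the other extreme, the Fisher information of the constrained model for $(\kappa_x\theta_x)_{x\in\cE}$ is $(\Gamma^{-1})_{\cE\cE}$. Its inverse is the Schur complement
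\begin{equation}\label{eq:schur}
\Gamma_{\cE\cE}-\Gamma_{\cE\cZ}\Gamma_{\cZ\cZ}^{-1}\Gamma_{\cZ\cE},
\end{equation}
whose diagonal entries are $v_x(\cZ)$; see \citet{cox1990} for this regression view of constrained ML. So $v_x(\cZ)$ is the asymptotic variance of the constrained ML estimator, and $v_x(\cZ)/n$ is the Cram\'er--Rao bound at every $n$. We define
\[
\eff_x(\Theta,\cZ)=\frac{v_x(\cZ)}{v_x(\emptyset)},\qquad
\ARE(\Theta,\cZ)=\frac1{m_0}\sum_{x\in\cE_0}\eff_x(\Theta,\cZ).
\]
These definitions grant TPL perfect selection. They are invariant under rescaling of the variables, so we take the true $\Theta$ to be a correlation matrix, while still treating its diagonal as unknown.

\subsection{Restoring the null pairs}\label{sec:onestep}

The bound can be approached by the one-step estimator of \citet{anderson1973} with sample splitting. Suppose that the eigenvalues of $\Theta$ lie in $[1/K,K]$, and let $d_{\max}$ be the largest number of free entries in a row. Compute the sample covariance matrix of the first $n_1$ observations. If $d_{\max}\log^6(2p)<p$, set its entries on $\cZ$ to zero. Clip its eigenvalues to $[1/K,K]$ to obtain $\tilde\Theta$, and let $\tilde\Gamma=\Gamma(\tilde\Theta)$. With $\bs$ computed from the other $n-n_1$ observations, put
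\begin{equation}\label{eq:onestep}
\check\theta_x=s_x-\tilde\Gamma_{x\cZ}\tilde\Gamma_{\cZ\cZ}^{-1}\bs_{\cZ},\qquad x\in\cE_0.
\end{equation}

\section{Properties}\label{sec:prop}

Let each pair $j<k$ belong to $\cZ$ independently with probability $\tau$, and put $q=1-\tau$. Limits are taken as $p\to\infty$, with $K>1$ fixed. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Omega=(\omega_{jk})=\Theta^{-1}$. Let $\cC_K$ be the set of correlation matrices with eigenvalues in $[1/K,K]$.

The quantity $\eff_x(\Theta,\cZ)$ is defined whether or not $\Theta$ vanishes on $\cZ$. We may therefore fix $\Theta$, draw an independent copy $\cZ'$ of $\cZ$, and set
\[
\bar e_\tau(\Theta)=\binom p2^{-1}\sum_{j<k}\E\,\eff_{jk}(\Theta,\cZ').
\]

\begin{theorem}[Uniform decoupling]\label{thm:uniform}
Let $\tau=\tau_p$ satisfy $p(1-\tau)\to\infty$.
\begin{itemize}
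\item[(i)] $\sup_{\Theta\in\cC_K}|\ARE(\Theta,\cZ)-\bar e_\tau(\Theta)|\to0$ in probability.
\item[(ii)] If also $\tau\to1$, then
\[
\sup_{\Theta\in\cC_K}\frac1{m_0}\sum_{jk\in\cE_0}
\Bigl|\eff_{jk}(\Theta,\cZ)-\frac1{\omega_{jj}\omega_{kk}}\Bigr|\to0
\quad\text{in probability.}
\]
\end{itemize}
\end{theorem}

The supremum includes every matrix in $\cC_K$ that vanishes on $\cZ$. The zeros of such a matrix therefore reduce the average variance by as much as knowledge of the entries at unrelated random positions would. For fixed $\tau$, a direct union bound cannot prove this. The pattern consists of fewer than $p^2$ random bits, whereas the logarithmic size of an $\epsilon$-net of $\cC_K$ is of order $p^2\log(1/\epsilon)$. In Part~(ii) the efficiency is $(1-R_j^2)(1-R_k^2)$, where $R_j$ is the multiple correlation of $X_j$ with the other variables.

\begin{corollary}[When truncation is efficient]\label{cor:bounds}
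Let $p(1-\tau)\to\infty$ and $\zeta=p^{-1}\|\Theta-I\|_F^2$. Uniformly over $\cC_K$,
\[
K^{-2}\tau\zeta(2+\zeta)-o_p(1)\le1-\ARE(\Theta,\cZ)\le K^2\tau\zeta(2+\zeta)+o_p(1).
\]
\end{corollary}

Thus TPL is asymptotically efficient exactly when $\tau\zeta\to0$: either almost nothing is truncated, or the matrix is almost diagonal.

For an exact value, we let $\Theta$ be a random positive definite correlation matrix, which may depend on $\cZ$ in any way. For an $N\times N$ matrix $A$ define the norm $|A|_4=(N^{-1}\sum_{i,j}a_{ij}^4)^{1/4}$, and note that $|A|_4\le\|A\|$. We use the following conditions.
\begin{itemize}
\item[\bf C1] $\|\Theta\|\le K$ with probability tending to one.
\item[\bf C2] There is a probability measure $\mu$ on $[0,K]$, with moments $\mu_r$, such that $|\Theta^r-\mu_rI|_4\to0$ in probability for every integer $r\ge1$.
\item[\bf C3] $\|\Theta^{-1}\|\le K$ with probability tending to one.
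\end{itemize}
Condition C2 is what we mean by delocalization. It implies that $\mu$ is the limiting spectral distribution and that $\mu_1=1$. Under C1, it holds whenever the largest absolute entry of $\Theta^r-\mu_rI$ tends to zero for each $r$. No rate is required.

If $\mu(\{0\})<1-\sqrt\tau$, let $e(\mu,\tau)$ be the positive root $e$ of
\begin{equation}\label{eq:main}
\iint\frac{ab}{\tau ab+(1-\tau)e}\,d\mu(a)\,d\mu(b)=1.
\end{equation}
The root exists and is unique, because the left side decreases strictly from $\{1-\mu(\{0\})\}^2/\tau$ to zero. Otherwise put $e(\mu,\tau)=0$.

\begin{theorem}[Limiting efficiency]\label{thm:formula}
Fix $\tau\in(0,1)$. Under Conditions C1 and C2,
\[
\frac1{m_0}\sum_{x\in\cE_0}|\eff_x(\Theta,\cZ)-e(\mu,\tau)|\to0\quad\text{in probability.}
\]
\end{theorem}

By Jensen's inequality, $e(\mu,\tau)<1$ unless $\mu$ is the point mass $\delta_1$. No lower bound on the eigenvalues is assumed, and the loss can be total. At $\tau=0.9$, the efficiency tends to zero as soon as $5.2\%$ of the eigenvalues do.

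If $\nu$ is the law of $ab$ under $\mu\times\mu$, a positive root of \eqref{eq:main} equals $1/S_\nu(-\tau)$, where $S_\nu$ is the $S$-transform of \citet{voiculescu1987}. An equation of the same form describes the residual of a sub-Gaussian sketch of a fixed matrix \citep{derezinski2020}. What is new is that it holds for the projection onto the matrix's own zero pattern.

We next allow any set of null pairs to be retained with optimal weights. The set may be chosen with full knowledge of $\Theta$.

\begin{theorem}[No sparse selection is efficient]\label{thm:selection}
Fix $\tau\in(0,1)$, assume C1--C3 with $\mu\ne\delta_1$, and put $c_0=K^{-6}(1-\tau)(\mu_{-2}^2-\mu_{-1}^4)>0$. Uniformly over all $\cA\subseteq\cZ$,
\[
c_0|\cZ\setminus\cA|-o_p(p^2)\le\sum_{x\in\cE_0}\{v_x(\cA)-v_x(\cZ)\}\le K^2|\cZ\setminus\cA|.
\]
Moreover, $\sum_{x\in\cE_0}\{v_x(\emptyset)-v_x(\cA)\}\le K^2|\cA|$.
\end{theorem}

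The total variance is of order $p^2$. A selection is therefore asymptotically efficient if and only if it omits $o(p^2)$ null pairs, and retaining $o(p^2)$ of them gives no first-order gain over TPL.

Our last result confirms that these comparisons describe actual variances when $p$ grows with $n$. It holds for any given pattern, and follows from known bounds for the pilot estimator.

\begin{theorem}[Attainment of the bound]\label{thm:onestep}
Suppose that $n_1/n\to0$ and $n_1/\min\{p,d_{\max}\log^6(2p)\}\to\infty$. The estimator \eqref{eq:onestep} is unbiased, and $n\,\mathrm{var}(\check\theta_x)/v_x(\cZ)\to1$ uniformly over $x\in\cE_0$ and over $\Theta\in\cC_K$ vanishing on $\cZ$.
\end{theorem}

Thus the loss can be recovered without giving up unbiasedness. It suffices that $n/p\to\infty$, although the correction may involve order $p^2$ null pairs, and sparse graphs allow $p\gg n$. If $\cZ$ is replaced by a consistently selected set, the resulting estimator equals \eqref{eq:onestep} with probability tending to one.

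\section{Examples}\label{sec:examples}

\subsection{Delocalized matrices}

Fix $\tau\in(0,1)$. Give the edges the values $\pm\sigma/\sqrt{qp}$ with independent uniform signs, where $0<\sigma<1/2$. Then $\Theta-I$ is a Wigner matrix. The entrywise local semicircle law and the convergence of the extreme eigenvalues \citep{benaych2016} give C1--C3 for a suitable $K$, with $\mu$ the semicircle law on $[1-2\sigma,1+2\sigma]$.

Every compactly supported $\mu$ on $[0,\infty)$ with mean one also occurs. If $b$ is a power of two that diverges slowly enough, then with high probability disjoint cliques of size $b$ cover all but $o(p)$ vertices. On each clique put $H\,\mathrm{diag}(\lambda)H^\top$, where $H$ is an orthogonal Hadamard matrix, and leave the other variables uncorrelated. Take the $\lambda_i$ positive, bounded, with average one and empirical law tending to $\mu$, and list them in random order. Each power of a block has constant diagonal and, by Hoeffding's inequality, uniformly small off-diagonal entries. Hence C2 holds. Here and below, an arbitrarily small perturbation makes every free entry nonzero, with an arbitrarily small effect on the efficiencies.

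Table~\ref{tab} evaluates \eqref{eq:main} for $\mu=(\delta_{1-\rho}+\delta_{1+\rho})/2$ at the two sparsity levels used by \citet{casa2024}. The root equals $1-\rho^2$ at $\tau=1/2$, and tends to $(1-\rho^2)^2$ as $\tau\to1$. With condition number $3$ and $90\%$ zeros, truncation has efficiency $0.60$.

\begin{table}[ht]
\centering
\caption{Limiting efficiency $e(\mu,\tau)$ for eigenvalues $1\pm\rho$, computed from \eqref{eq:main}.}\label{tab}
\medskip
\begin{tabular}{ccccc}
\hline
$\rho$ & Condition number & $\tau=0.5$ & $\tau=0.9$ & $\tau\to1$\\
\hline
0.3 & 1.86 & 0.91 & 0.84 & 0.83\\
0.5 & 3 & 0.75 & 0.60 & 0.56\\
0.8 & 9 & 0.36 & 0.16 & 0.13\\
\hline
\end{tabular}
\end{table}

\subsection{The role of the assumptions}

\emph{The degree condition is sharp.} If $pq$ has a positive finite limit, a positive fraction of the vertices lie on isolated edges. Give those edges a fixed small correlation and set the other correlations to zero. Then $\Gamma_{\cE\cZ}=0$, so $\ARE=1$. The proof of Corollary~\ref{cor:bounds} shows that $\bar e_\tau(\Theta)$ stays bounded away from one, so Theorem~\ref{thm:uniform}(i) fails.

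\emph{The spectrum alone does not determine the efficiency.} Fix $\tau=1/2$ and put correlation $\rho$ on a perfect matching of the graph. The eigenvalues are again $1\pm\rho$. An entry of $S$ joining two blocks is correlated with only three other entries, so $\bar e_\tau(\Theta)\ge1/8-o(1)$. This exceeds $1-\rho^2$ for $\rho$ near one. Hence C2 cannot be replaced by convergence of the spectral distribution.

\emph{Quasi-randomness is not enough.} Replace each vertex of a dense Erd\H{o}s--R\'enyi graph by a clique of slowly growing size $b$, and each edge by a complete bipartite graph. The new graph has the same limiting subgraph densities. Hadamard blocks on these cliques satisfy C1 and C2, yet $\Gamma_{\cE\cZ}=0$ and $\ARE=1$.

\section{Conclusion and final remarks}\label{sec:conclusion}

The score of an uncorrelated pair carries information about the nonzero covariances. Under a random pattern and delocalization, Equation~\eqref{eq:main} gives the total value of these scores, and Theorem~\ref{thm:selection} shows that this value is spread over almost all of them. Truncation remains a way of selecting the pattern, but efficient estimation should then return to the discarded pairs, as in \eqref{eq:onestep}.

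The uniform law in Lemma~\ref{lem:uniform} allows unequal edge probabilities, so it also applies to dense stochastic block models. Our results assume Gaussian data and a bounded spectrum. They describe all but a vanishing fraction of the edges, and make no claim about the $p$ variances. We leave open the best attainable risk for dense graphs when $n$ is proportional to $p$.

\appendix
\section*{Appendix - Proofs of theorems}

Constants $C$ do not depend on $p$ and may change between occurrences. Let $\mathbb B$ be the set of symmetric $p\times p$ matrices with $\|A\|\le1$, and let $\be_x$ be the coordinate vectors of $\mathbb R^m$.

The first lemma shows that $m$ bounded polynomials can extract only a small part of the information in a matrix. Its proof combines two known ideas: heavy randomization of an input, as in the lower bound for locally decodable codes of \citet{katz2000}, and the Gaussian shift argument for the dual Sudakov inequality \citep[Section~3.3]{ledoux1991}.

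\begin{lemma}\label{lem:width}
Let $f_1,\dots,f_m$ be polynomials of degree at most $r$ in the entries of $A$, with $|f_x|\le1$ on $\mathbb B$. For $g\sim N_m(0,I)$,
\[
\E\sup_{A\in\mathbb B}\Bigl|\sum_xg_xf_x(A)\Bigr|\le C_r\,m\,p^{-1/(2r+2)}.
\]
\end{lemma}

\begin{proof}[\bf Proof]
The homogeneous parts of $f_x$ are bounded by $C_r$ on $\mathbb B$, since they are the coefficients of the polynomial $t\mapsto f_x(tA)$, which is bounded by one on $[-1,1]$. The constant parts contribute at most $\sqrt m$. By polarization, each other part comes from a multilinear form of norm at most $C_r$, which we extend to all square matrices by symmetrizing each argument. Since $p^{-1/(2r+2)}$ increases with $r$, it suffices to treat
\[
f_x(A)=L_x(A,\dots,A),\qquad |L_x(A_1,\dots,A_r)|\le\prod_{i=1}^r\|A_i\|,
\]
with $L_x$ multilinear. Write $f=(f_x)$ and $L=(L_x)$.

Put $\sigma=p^{1/(2r+2)}$. Let $N_1,\dots,N_r$ be independent $p\times p$ matrices with independent $N(0,1/p)$ entries, so that $\E\|N_i\|^2\le C$. Let $P_A$ be the law of $Y=(Y_1,\dots,Y_r)$, where $Y_i=A+\sigma N_i$. Then
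\[
L_x(Y)-f_x(A)=\sigma\sum_{i=1}^rL_x(Y_1,\dots,Y_{i-1},N_i,A,\dots,A).
\]
Given $Y_1,\dots,Y_{i-1}$, the $i$th summand has the form $\tr(M^\top N_i)$. Evaluating this functional at $M$ gives $\|M\|_F^2\le\|M\|\prod_{l<i}\|Y_l\|$, so $\|M\|_F\le\prod_{l<i}\|Y_l\|$. The summand therefore has second moment at most $C\sigma^{2(i-1)}/p$, and
\[
\E\|L(Y)-f(A)\|^2\le Cm\sigma^{2r}/p=Cm/\sigma^2.
\]
By Markov's inequality there is $\epsilon=C/\sigma$ such that the set
$B_A=\{Y:\|L(Y)-f(A)\|\le\epsilon\sqrt m/2\}$
has $P_A(B_A)\ge1/2$ for every $A\in\mathbb B$. The Cauchy--Schwarz inequality and $\|A\|_F^2\le p$ give
\[
\frac14\le P_0(B_A)\int\Bigl(\frac{dP_A}{dP_0}\Bigr)^2dP_0
=P_0(B_A)\exp\Bigl(\frac{rp\|A\|_F^2}{\sigma^2}\Bigr)
\le P_0(B_A)\exp\Bigl(\frac{rp^2}{\sigma^2}\Bigr).
\]
Points of $f(\mathbb B)$ at distance greater than $\epsilon\sqrt m$ have disjoint sets $B_A$. A maximal separated subset is thus an $\epsilon\sqrt m$-net of cardinality $J\le4\exp(rp^2/\sigma^2)$. Its elements have norm at most $\sqrt m$. The expected supremum is consequently at most
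$\epsilon m+\{2m\log(2J)\}^{1/2}\le Cm/\sigma$.
\end{proof}

Let $\cT_p\subseteq K\mathbb B$ be nonrandom. Consider $m\times m$ matrices $\Phi(Q,\Theta)$ defined for all $p$, all $\Theta\in\cT_p$ and all diagonal $0$--$1$ matrices $Q$. We call $\Phi$ \emph{regular} if it can be approximated arbitrarily well in operator norm, uniformly in $p$, $Q$ and $\Theta$, by fixed noncommutative polynomials in $Q$ and $\Gamma(\Theta)$. The next proof uses the Gaussian interpolation of \citet{pisier1986} to pass to the Gaussian width of a set of gradients. A related width is the complexity measure of \citet{eldan2018}.

\begin{lemma}\label{lem:uniform}
Let $\Phi$ be regular, let $\psi:\mathbb R\to\mathbb R$ be continuous, and put
$F(Q,\Theta)=m^{-1}\sum_x\psi\{\Phi(Q,\Theta)_{xx}\}$.
\begin{itemize}
\item[(i)] If the diagonal entries of $Q$ are independent, with arbitrary Bernoulli laws, then
\[
\E\sup_{\Theta\in\cT_p}|F(Q,\Theta)-\E F(Q,\Theta)|\to0.
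\]
\item[(ii)] Changing at most $p$ entries of $Q$ changes $F$ by $o(1)$, uniformly in $Q$ and $\Theta$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
A regular $\Phi$ is uniformly bounded. By uniform approximation we may assume that $\Phi$ and $\psi$ are polynomials. Then $F$ is defined for all $\Theta\in K\mathbb B$ and all $Q=\mathrm{diag}(b)$ with $b\in[0,1]^m$. By the product rule, $m\,\partial F/\partial b_y$ is a fixed linear combination of terms
\[
\sum_x\psi'(\Phi_{xx})W_{xy}W'_{yx},
\]
where $W$ and $W'$ are monomials in $Q$ and $\Gamma$. Each term is bounded by $C\|W\|\|W'\|\le C$, by Cauchy--Schwarz. It is also a polynomial in $\Theta$ of degree at most some fixed $r$. In particular $|F(b,\Theta)-F(b',\Theta)|\le C\|b-b'\|_1/m$, which proves (ii).

For (i), write $b_x=1\{g_x\le t_x\}$ with $g\sim N_m(0,I)$ and $t_x\in[-\infty,\infty]$. Given $\eta>0$, choose smooth $\phi_x:\mathbb R\to[0,1]$ that agree with these indicators outside $[t_x-\eta,t_x+\eta]$ and satisfy $|\phi_x'|\le1/\eta$. Let $\tilde F(g,\Theta)$ be the value of $F$ at $(\phi_x(g_x))_x$. The Lipschitz bound gives $\E\sup_\Theta|F-\tilde F|\le C\eta$.

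Let $g'$ be an independent copy of $g$. For each $t$, the vector $g\sin t+g'\cos t$ and its derivative in $t$ are independent standard normal vectors. Integrating over $t\in[0,\pi/2]$,
\[
\E\sup_\Theta|\tilde F-\E\tilde F|
\le\E\sup_\Theta|\tilde F(g,\Theta)-\tilde F(g',\Theta)|
\le\frac\pi2\,\E\sup_\Theta|\langle\nabla_g\tilde F(g,\Theta),g'\rangle|.
\]
For fixed $g$, the coordinates of the gradient are polynomials in $\Theta$ of degree at most $r$, bounded by $C/(m\eta)$ on $K\mathbb B$. Lemma~\ref{lem:width}, applied conditionally on $g$, bounds the last expression by $C\eta^{-1}p^{-1/(2r+2)}$. Let $p\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:words}
Let $U$ be a sequence of nonrandom $m\times m$ matrices with $\|U\|\le C$ and $|U|_4\to0$. Let $D=\mathrm{diag}(d_z)$ have independent centred entries in $[-1,1]$, and put $W_r=U(DU)^r$. Then, for each $r\ge0$,
\[
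a_r^2:=m^{-1}\sum_x\E\{(W_r)_{xx}^2\}\to0.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Rescale so that $\|U\|\le1$, and put $\delta=|U|_4$. Then $a_0\le\delta$. A superscript $z$ indicates that $d_z$ is replaced by zero. Telescoping gives
\begin{equation}\label{eq:telescope}
W_r-W_r^z=d_z\sum_{i+l=r-1}W_i^z\be_z\be_z^\top W_l.
\end{equation}
All the matrices $W_i$ and $W_i^z$ have norm at most one, so
\begin{equation}\label{eq:cavity}
|(W_i^z)_{zz}|\le\sum_{l\le i}|(W_l)_{zz}|.
\end{equation}
For $r\ge1$ we have $(W_r)_{xx}^2=\sum_zU_{xz}d_zH_{xz}$, where $H_{xz}=(W_{r-1})_{zx}(W_r)_{xx}$. Independence gives $\E(d_zH_{xz}^z)=0$. Hence
\[
a_r^2\le m^{-1}\sum_{x,z}|U_{xz}|\,\E|H_{xz}-H_{xz}^z|.
\]
By \eqref{eq:telescope},
\[
|H_{xz}-H_{xz}^z|\le|(W_{r-1})_{zx}|\sum_{l<r}|(W_l)_{zx}|
+\sum_{i+l=r-2}|(W_i^z)_{zz}|\,|(W_l)_{zx}|.
\]
The first term contributes at most $r\delta$, by H\"older's inequality with exponents $4,4,2$. For the second, use $\sum_x|U_{xz}||(W_l)_{zx}|\le1$ and then \eqref{eq:cavity}. We obtain $a_r^2\le r\delta+r\sum_{l\le r-2}a_l$, and the claim follows by induction.
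\end{proof}

Under C1 and C2, a diagonal argument gives nonrandom sequences $\eta_p\to0$ and $r_p\to\infty$ such that, with probability tending to one, $\Theta$ belongs to the set $\cT_p^\mu$ of positive definite correlation matrices satisfying
\[
\|\Theta\|\le K,\qquad |\Theta^r-\mu_rI|_4\le\eta_p\quad(1\le r\le r_p).
\]
Recall that $\nu$ is the law of $ab$ under $\mu\times\mu$.

\begin{lemma}\label{lem:flat}
For continuous $f$ on $[0,K^2]$, we have $|f(\Gamma)-(\int f\,d\nu)I|_4\to0$ uniformly on $\cT_p^\mu$.
\end{lemma}

\begin{proof}[\bf Proof]
Since $|\cdot|_4\le\|\cdot\|$, the Weierstrass theorem reduces the claim to $f(t)=t^r$, for which $\int f\,d\nu=\mu_r^2$. Put $A=\Theta^r$. By \eqref{eq:gamma} and $p^2\le2m$,
\[
|\Gamma(A)-\Gamma(\mu_rI)|_4\le3\,|A\otimes A-\mu_r^2I\otimes I|_4
\le3(K^r+\mu_r)|A-\mu_rI|_4.
\]
The last step uses the triangle inequality and $|A\otimes B|_4=|A|_4|B|_4$.
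\end{proof}

From now on $Q$ is the diagonal indicator matrix of $\cZ$ unless stated otherwise, $P=I-Q$ and $D=Q-\tau I$. Since $\Gamma_{jk,jk}=1+\theta_{jk}^2$ for $j<k$, every correlation matrix with $\|\Theta\|\le K$ satisfies
\begin{equation}\label{eq:normalize}
\sum_{j<k}|v_{jk}(\cZ)-\eff_{jk}|\le\sum_{j<k}\theta_{jk}^2\le Kp.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:uniform}]
By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $q$ is bounded away from zero.} For $\Theta\in\cC_K$, the symmetric matrix $Q\Gamma Q+P$ has eigenvalues in $[K^{-2},K^2]$. Approximating $1/t$ by polynomials on this interval shows that
\[
R=\Gamma-\Gamma Q(Q\Gamma Q+P)^{-1}Q\Gamma
\]
is regular. By \eqref{eq:schur}, $R_{xx}=v_x(\cZ)1\{x\in\cE\}$. For fixed $\Theta$, the variable $v_x(\cZ)$ is independent of the event $x\in\cE$. Thus \eqref{eq:normalize} gives, uniformly in $\Theta$,
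\[
m^{-1}\tr R=(m_0/m)\ARE(\Theta,\cZ)+O(1/p),\qquad
m^{-1}\E\,\tr R=q\,\bar e_\tau(\Theta)+O(1/p).
\]
Since $m_0/m=q+o_p(1)$, Lemma~\ref{lem:uniform}(i) proves Part~(i).

\emph{Case 2: $q\to0$ and $pq\to\infty$.} Here $m_0=\{1+o_p(1)\}p^2q/2$. Put $\Lambda=\Gamma^{-1}=\Gamma(\Omega)$, $u_j=1/\omega_{jj}\in(0,1]$, $\bar u=p^{-1}\sum_ju_j$, and
\[
\xi_x=\sum_{y\in\cE\setminus\{x\}}\Lambda_{xy}^2.
\]
The number $v_x(\cZ)$ is the $xx$ entry of the inverse of the submatrix of $\Lambda$ indexed by $\cE\cup\{x\}$. The Schur complement formula gives $0\le\Lambda_{xx}-1/v_x(\cZ)\le K^2\xi_x$. Also $\Lambda_{jk,jk}=\omega_{jj}\omega_{kk}+\omega_{jk}^2$ for $j<k$, and $v_x(\cZ)\le K^2$. Therefore
\begin{equation}\label{eq:sparse}
|\eff_{jk}-u_ju_k|\le C(\xi_{jk}+\omega_{jk}^2+\theta_{jk}^2).
\end{equation}
The last two terms sum to $O(p)$. For fixed $\Theta$ we have $\sum_x\E\xi_x\le K^4(qm+p)$. Hence $\bar e_\tau(\Theta)=\bar u^2+o(1)$ uniformly.

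Let $\chi(j,k,j',k')$ indicate that $\{j,k\}$ and $\{j',k'\}$ are distinct edges. By \eqref{eq:gamma},
\[
\sum_{x\in\cE_0}\xi_x\le K^4p+\sum_{j,k,j',k'}\omega_{jj'}^2\omega_{kk'}^2\,\chi(j,k,j',k').
\]
The matrix $(\omega_{jj'}^2/K^2)$ is doubly substochastic, so it is dominated entrywise by a convex combination of permutation matrices. The last sum is thus at most $K^4\max_{\pi,\pi'}N(\pi,\pi')$, where the maximum is over pairs of permutations and
\[
N(\pi,\pi')=\sum_{j,k}\chi(j,k,\pi(j),\pi'(k)).
\]
This bound does not involve $\Theta$.

Each summand of $N(\pi,\pi')$ that is not identically zero is a product of two distinct edge indicators, and each indicator occurs in at most four summands. The summands can therefore be split into seven classes of independent Bernoulli$(q^2)$ variables. For fixed $\eta>0$, the binomial tail bound gives
\[
\Pr\Bigl\{\max_{\pi,\pi'}N(\pi,\pi')>7\eta p^2q\Bigr\}\le7(p!)^2(3q/\eta)^{\eta p^2q}.
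\]
This tends to zero because $pq\log(1/q)/\log p\to\infty$. Indeed, that ratio is at least $pq/2$ if $pq\le\sqrt p$, and eventually at least $\sqrt p/\log p$ otherwise. Together with \eqref{eq:sparse}, this proves Part~(ii).

Finally, consider the bilinear form $\sum_{j\ne k}(1\{\{j,k\}\in\cE_0\}-q)u_ju_k'$ on $[0,1]^p\times[0,1]^p$. Its absolute value is largest at one of the $4^p$ vertices. At each vertex, Bernstein's inequality bounds the probability that it exceeds $\eta p^2q$ by $2\exp(-c_\eta p^2q)$, with $c_\eta>0$. Since $pq\to\infty$, a union bound gives $m_0^{-1}\sum_{jk\in\cE_0}u_ju_k=\bar u^2+o_p(1)$ uniformly in $u$. Part~(i) follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:bounds}]
The Schur complement formula shows that $\Gamma_{xx}-v_x(\cZ')$ lies between $K^{-2}$ and $K^2$ times $\sum_{z\in\cZ'\setminus\{x\}}\Gamma_{xz}^2$. The expectation of this sum, averaged over off-diagonal $x$, is
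\[
\tau(m^{-1}\tr\Gamma^2-1)+O(1/p)=\tau\{(1+\zeta)^2-1\}+O(1/p),
\]
because $2\,\tr\Gamma^2=(\tr\Theta^2)^2+\tr\Theta^4$. By \eqref{eq:normalize}, the stated bounds hold for $1-\bar e_\tau(\Theta)$ with error $O(1/p)$, for every $\tau$. Now apply Theorem~\ref{thm:uniform}(i).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:formula}]
It suffices to argue uniformly on $\cT_p^\mu$. Write $e=e(\mu,\tau)$. Fix $\epsilon>0$, put $\Gamma_\epsilon=\Gamma+\epsilon I$, and define $v_x^\epsilon$ by \eqref{eq:v} with $\Gamma_\epsilon$ and $\cA=\cZ$. Let $e_\epsilon>0$ be the unique solution of
\begin{equation}\label{eq:regularized}
\int\frac{t+\epsilon-e_\epsilon}{\tau(t+\epsilon)+qe_\epsilon}\,d\nu(t)=0.
\end{equation}
This is equivalent to \eqref{eq:main} with $ab$ replaced by $ab+\epsilon$. Monotonicity of the integrand in \eqref{eq:main} gives $e_\epsilon\ge e$. At any point greater than $e$, the left side of \eqref{eq:main} is less than one, and it remains so for small $\epsilon$. Hence $e_\epsilon\to e$ as $\epsilon\to0$.

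\emph{Step 1: a change of variables.} As in the coherent potential approximation of \citet{soven1967}, set
\[
B=\tau\Gamma_\epsilon+qe_\epsilon I,\qquad U=(\Gamma_\epsilon-e_\epsilon I)B^{-1}.
\]
The matrix $U$ is a fixed continuous function of $\Gamma$, so it is regular. By Lemma~\ref{lem:flat} and \eqref{eq:regularized}, $|U|_4\to0$ uniformly. Its eigenvalues lie in $[-1/q+\eta,1/\tau-\eta]$ for some $\eta\in(0,1)$ independent of $p$ and $\Theta$.

For any diagonal $0$--$1$ matrix $Q$ we have $D^{-1}=Q/q-P/\tau$. For $t\in[0,1]$ and $w\in\mathbb R^m$, symmetry of $U$ gives
\[
w^\top(Q-P)(D^{-1}+tU)w
=(Qw)^\top(I/q+tU)Qw+(Pw)^\top(I/\tau-tU)Pw\ge\eta\|w\|^2.
\]
Thus $R_t=(I+tDU)^{-1}=(D^{-1}+tU)^{-1}D^{-1}$ exists and is uniformly bounded. For a sufficiently small fixed step $h$, the series $R_{t+h}=\sum_{i\ge0}(-hR_tDU)^iR_t$ converges uniformly. Starting from $R_0=I$ and taking finitely many steps, we see that $R_1$ is a uniform limit of fixed polynomials in $DU$. Therefore
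\[
G=U(I+DU)^{-1}
\]
is a uniform limit of fixed linear combinations of the matrices $U(DU)^r$. In particular it is regular.

\emph{Step 2: the diagonal of $G$ is small.} Suppose first that all $m$ diagonal entries of $Q$ are independent Bernoulli$(\tau)$. Lemma~\ref{lem:words}, applied along any sequence in $\cT_p^\mu$, gives $\sup_\Theta m^{-1}\sum_x\E|G_{xx}|\to0$. Lemma~\ref{lem:uniform}(i), with $\psi(t)=|t|$, moves the supremum inside the expectation. Lemma~\ref{lem:uniform}(ii) then allows us to set the $p$ entries of $Q$ indexed by $jj$ to zero. For the indicator matrix of $\cZ$, we conclude that
\begin{equation}\label{eq:diagG}
\sup_{\Theta\in\cT_p^\mu}m^{-1}\sum_x|G_{xx}|\to0\quad\text{in probability.}
\end{equation}

\emph{Step 3: two exact identities.} Put $T=Q\Gamma_\epsilon+e_\epsilon P=(I+DU)B$. We have
\[
\Gamma_\epsilon B^{-1}=I+qU=(I+DU)+PU,\qquad
e_\epsilon B^{-1}=I-\tau U=(I+DU)-QU.
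\]
Hence $\Gamma_\epsilon T^{-1}=I+PG$ and $e_\epsilon T^{-1}=I-QG$. The matrix $T$ is block triangular. The $\cZ\cZ$ block of $T^{-1}$ is $(\Gamma_{\cZ\cZ}+\epsilon I)^{-1}$, and the $\cE\cE$ block of $e_\epsilon\Gamma_\epsilon T^{-1}$ is the Schur complement \eqref{eq:schur} of $\Gamma_\epsilon$. Consequently,
\begin{equation}\label{eq:identities}
v_x^\epsilon=e_\epsilon(1+G_{xx})\quad(x\in\cE),\qquad
\{(\Gamma_{\cZ\cZ}+\epsilon I)^{-1}\}_{zz}=\frac{1-G_{zz}}{e_\epsilon}\quad(z\in\cZ).
\end{equation}
By \eqref{eq:diagG}, $m^{-1}\sum_{x\in\cE}|v_x^\epsilon-e_\epsilon|\to0$ in probability.

\emph{Step 4: removal of $\epsilon$.} We always have $0\le v_x(\cZ)\le v_x^\epsilon$. If $e=0$, letting $\epsilon\to0$ therefore gives $m^{-1}\sum_{x\in\cE}v_x(\cZ)\to0$ in probability. Suppose that $e>0$. The Schur complements of $\Gamma_\epsilon$ and $\Gamma$ differ by
\[
\epsilon I+\epsilon M(\Gamma_{\cZ\cZ}+\epsilon I)^{-1}M^\top,\qquad
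M=\Gamma_{\cE\cZ}\Gamma_{\cZ\cZ}^{-1/2}.
\]
Since $MM^\top\preceq\Gamma_{\cE\cE}\preceq K^2I$, taking traces and using \eqref{eq:diagG} and \eqref{eq:identities} gives
\[
m^{-1}\sum_{x\in\cE}|v_x^\epsilon-v_x(\cZ)|\le\epsilon(1+K^2/e)+o_p(1).
\]
Let $p\to\infty$ and then $\epsilon\to0$. In both cases $m^{-1}\sum_{x\in\cE}|v_x(\cZ)-e|\to0$ in probability. The theorem follows from \eqref{eq:normalize} and $m_0/m\to q$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:selection}]
We work on $\cT_p^\mu\cap\cC_K$. By convergence of moments, $\mu$ is supported on $[1/K,K]$. If $\cA\subseteq\cA'\subseteq\cZ$, the residual covariance matrices of $\sqrt n\,\bs_\cE$ after linear regression on $\bs_\cA$ and on $\bs_{\cA'}$ differ by a positive semidefinite matrix. Its rank is at most $|\cA'\setminus\cA|$ and its norm is at most $K^2$. Taking traces proves both upper bounds.

For the lower bound, let $\Lambda=\Gamma^{-1}$ and $x\in\cE$. Let $\bc^x$ be column $x$ of $\Lambda_{\cdot\cE}\Lambda_{\cE\cE}^{-1}$. This vector agrees with $\be_x$ on $\cE$, and $\Gamma\bc^x$ vanishes on $\cZ$. It is therefore the minimizer defining $v_x(\cZ)$. If $\bc$ is the minimizer defining $v_x(\cA)$, then $\bc-\bc^x$ is supported on $\cZ$, and
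\[
v_x(\cA)-v_x(\cZ)=(\bc-\bc^x)^\top\Gamma(\bc-\bc^x)\ge K^{-2}\sum_{z\in\cZ\setminus\cA}(c_z^x)^2.
\]
Sum over $x\in\cE$. The diagonal indices contribute at most $K^2p$, and $\Lambda_{\cE\cE}^{-1}\succeq K^{-2}I$. Thus
\begin{equation}\label{eq:lower}
\sum_{x\in\cE_0}\{v_x(\cA)-v_x(\cZ)\}\ge K^{-6}\sum_{z\in\cZ\setminus\cA}\|\Lambda_{z\cE}\|^2-K^2p.
\end{equation}
Now put $U=\Lambda-\mu_{-1}^2I$. Since $P=qI-D$, for $z\in\cZ$ we have
\[
\|\Lambda_{z\cE}\|^2=(UPU)_{zz}=q(U^2)_{zz}-(UDU)_{zz}.
\]
Extend $1/t$ continuously from $[K^{-2},K^2]$ to $[0,K^2]$. Lemma~\ref{lem:flat} gives $|U|_4\to0$ and $|U^2-(\mu_{-2}^2-\mu_{-1}^4)I|_4\to0$ uniformly. The argument of Step 2 above, applied to the regular matrix $UDU$, gives $\sum_z|(UDU)_{zz}|=o_p(p^2)$ uniformly in $\Theta$. Hence
\[
\sum_{z\in\cZ}\bigl|\,\|\Lambda_{z\cE}\|^2-q(\mu_{-2}^2-\mu_{-1}^4)\bigr|=o_p(p^2).
\]
This error does not depend on $\cA$, so \eqref{eq:lower} gives the claim. Finally, $\mu\ne\delta_1$ and $\mu_1=1$ imply $\mu_{-2}>\mu_{-1}^2$, so $c_0>0$.
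\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:onestep}]
The Gaussian sample covariance matrix of $n_1$ observations has expected operator norm error at most $CK(\sqrt{p/n_1}+p/n_1)$. After its entries on $\cZ$ are set to zero, the expected error is at most $CK\log^3(2p)(\sqrt{d_{\max}/n_1}+d_{\max}/n_1)$ \citep[Corollary~2.2]{levina2012}. By Weyl's inequality, clipping at most doubles the error. Thus $\Delta=\|\tilde\Theta-\Theta\|$ satisfies $\Delta\le K$ and $\E\Delta\to0$ uniformly.

Put $\beta=1+K\Delta$. Then $\beta^{-1}\Theta\preceq\tilde\Theta\preceq\beta\Theta$, so $\beta^{-2}\Gamma\preceq\tilde\Gamma\preceq\beta^2\Gamma$. We have $\check\theta_x=\tilde\bc^\top\bs$, where $\tilde\bc$ solves \eqref{eq:v} with $\tilde\Gamma$ and $\cA=\cZ$. Given the first subsample, the estimator is unbiased because $\E\bs_\cZ=0$, and its variance is $\tilde\bc^\top\Gamma\tilde\bc/(n-n_1)$. With $\bc^x$ the minimizer for $\Gamma$,
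\[
v_x(\cZ)\le\tilde\bc^\top\Gamma\tilde\bc
\le\beta^2\tilde\bc^\top\tilde\Gamma\tilde\bc
\le\beta^2(\bc^x)^\top\tilde\Gamma\bc^x\le\beta^4v_x(\cZ).
\]
Since $\E\beta^4\to1$ and $n_1/n\to0$, the result follows.
\end{proof}

\end{document}
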